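\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\vv}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Sharp Penetration Bounds for Corner Level Set Functions]
{Sharp Penetration Bounds for Avoidance Regions Computed with Corner Level Set Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the level set function which measures the collision of two convex polygons by the depth of the deepest corner of one in the other, and ask how much true penetration a tolerance $\eta$ in this function can hide. For two rectangles without a common side length, moving continuously from a non-overlapping position, and for $\eta$ below an explicit threshold, the exact answer is the root of a cubic. It lies between $\sqrt{2L\eta}$ and $\sqrt{2L\eta}+\eta$, where $L$ is the smaller of the two long sides. Rectangles with a common side length can pass through each other at $\eta=0$. In the limit of small overlaps, the sharp exponent and constant are then obtained for every pair of convex polygons (mirror images allowed), and for every pair of boxes in dimension $n\ge3$, with faces of dimension $n-2$ in the role of corners. Bounds for the value functions of Hamilton-Jacobi reachability follow.
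\end{abstract}

\maketitle

\noindent{\small{\bf Keywords:} collision avoidance, level set approach, penetration depth, error bounds, backward reachable sets.}

\section{Motivation}

This paper studies what a small error in a computed value function means for the safety of a vehicle. In the Hamilton-Jacobi (HJ) approach \cite{MBT,BFZ}, an avoidance region is the set $\{\vv\le0\}$ of a value function $\vv$, and the obstacles enter through a level set function $g$. For a rectangular vehicle and rectangular obstacles, Xausa, Baier, Bokanowski and Gerdts \cite{XBBG} replace the signed distance by a cheaper function, the depth of the deepest corner of either body in the other. Two rectangles can cross with all corners outside. They prove that the test $g<0$ nevertheless excludes a collision at the sampling times, if the bodies are initially disjoint and the time step is small.

A solver with accuracy $\eta$ which reports a nonpositive value only certifies $\vv\le\eta$, and hence a trajectory with $g\le\eta$. With the signed distance, this would mean an overlap of at most $\eta$. We ask how deep the overlap can be with the corner function. The answer has three parts.
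\begin{itemize}
\item For rectangles with no common side length, and $\eta$ below an explicit threshold, we find the worst penetration exactly. It is close to $\sqrt{2L\eta}$, where $L$ is the smaller of the two long sides. For a car beside a truck, a tolerance of $1$\,cm can hide an overlap of $30$\,cm. With a common side length, even the exact set $\{\vv\le0\}$ can contain states from which a collision is unavoidable (Theorem~\ref{th:rect} and Corollary~\ref{cor:rect}).
\item For small overlaps of convex polygons with smallest angles $\alpha$ and $\beta$, the bound is linear in $\eta$ if $\alpha+\beta>\pi$, and there is no bound if $\alpha+\beta<\pi$. In the critical case $\alpha+\beta=\pi$ a square root law holds, apart from one explicit exception (Theorem~\ref{th:poly}).
\item For small overlaps of boxes in $\R^n$, $n\ge3$, tested on faces of dimension $n-2$, the square root law holds unless the boxes have congruent facets. In $\R^3$, without common side lengths, $L$ is the smaller of the two \emph{middle} sides (Theorem~\ref{th:box}).
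\end{itemize}

The question is not confined to HJ solvers. Corner constraints are used for parking in \cite{LS}, the same function for general convex polygons is used for predictive control in \cite{KHOS}, and depths of vertices and edges are used for contact simulation in \cite{BGPM}. Our reference quantity is the classical penetration depth \cite{CC,DHKS}. It can be evaluated exactly by separating axes or Minkowski differences; see \cite{GC,CLXBO}, and \cite{Jiang} for rectangles in HJ reachability. The interpretation of zero level sets was recently re-examined in \cite{HMFTH}, in particular for nonconvex dynamics. The failure found here comes from the obstacle function and occurs already for a constant velocity.

Our inequalities are error bounds in the sense of \cite{Pang}. When two such semialgebraic measures of violation vanish on the same set, the \L ojasiewicz inequality gives some H\"older exponent. It does not say when the zero sets agree, nor what the best exponent and constant are. The closest result known to us is the lemma of \cite[Section~4.2]{XBBG} mentioned above, which concerns only the sign of $g$. It follows from Theorem~\ref{th:rect}, with twice the time step.

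The paper is organized as follows. Section~2 defines the two measures of overlap. Section~3 reduces the comparison of value functions to a geometric problem, which is solved in Section~4. Section~5 discusses three scenarios, and Section~6 concludes.

\section{Problem setting and modelling}

\subsection{Penetration depth}
Let $P,Q\subset\R^n$, $n\ge2$, be convex polytopes with nonempty interior. We set
$$
\omega(\nu):=\max_{p\in P,\ q\in Q}\nu\cdot(p-q),\qquad \pen(P,Q):=\min_{|\nu|=1}\omega(\nu).
$$
The function $\pen$ is minus the signed distance. It is positive exactly when the interiors meet, and is then the length of a shortest translation separating them. Equivalently, it is then the radius of the largest ball centered at $0$ in $P-Q$, so that only facet normals of $P-Q$ matter. In the plane these are the outer edge normals of $P$ and the inner edge normals of $Q$. If $P\cap Q$ contains a ball of radius $r$, then $\pen\ge2r$.

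\subsection{The corner function}
To each facet of $P$ we associate the signed distance to its hyperplane, counted positively on the side of $P$. The minimum of these affine functions at $x$ is the \emph{depth} $d_P(x)$. A \emph{ridge} is a face of dimension $n-2$, that is, a corner in the plane and an edge in space. With $P^\flat$ the union of the ridges of $P$, let
\begin{equation}\label{eq:g}
g(P,Q):=\max\Big(\max_{x\in P^\flat}d_Q(x),\ \max_{x\in Q^\flat}d_P(x)\Big).
\end{equation}
For rectangles this is the function of \cite[Section~4.2]{XBBG}. (The depth in a rectangle is printed there with a maximum, but its stated property requires the minimum.) If a point of one body has depth $r\ge0$ in the other, then $P-Q$ contains the ball of radius $r$ about $0$. Hence
\begin{equation}\label{eq:easy}
g\ge0\quad\Longrightarrow\quad g\le\pen.
\end{equation}
We look for the best inequality in the other direction.

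\begin{definition}
The \emph{profile} of the pair $(P,Q)$ is
$$
G(\delta):=\inf\{g(P',Q')\ |\ \pen(P',Q')=\delta\},\qquad\delta>0,
$$
where $P'$ and $Q'$ range over the images of $P$ and $Q$ under isometries.
\end{definition}

Reflections are allowed, which makes no difference for rectangles and boxes. In the plane we use the following normal position.

\begin{lemma}\label{lem:normal}
Let $n=2$ and $\pen(P,Q)=\delta\ge0$. Up to an isometry and an exchange of $P$ and $Q$:
\begin{itemize}
\item $P$ lies in $\{y\le0\}$ and has an edge from $p=(0,0)$ to $p'=(s,0)$;
\item $Q$ lies in $\{y\ge-\delta\}$ and has a corner $q=(\xi,-\delta)$ with $0\le\xi\le s$.
\end{itemize}
In particular, $\pen=0$ implies $g\ge0$.
\end{lemma}

\begin{proof}
There is an edge of $P-Q$, with outer unit normal $\nu$, which contains $\delta\nu$. It equals $F-F'$, where $F$ is the face of $P$ maximizing $\nu$ and $F'$ is the face of $Q$ minimizing $\nu$. The sets $F$ and $F'+\delta\nu$ lie on one line and intersect, and at least one of them is a segment. Therefore one of them is a segment containing an extreme point of the other. After an exchange this segment is $F$. Choose coordinates with $\nu=(0,1)$.
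\end{proof}

\section{Hamilton-Jacobi-Bellman approach}

We consider one obstacle; several obstacles can be treated pair by pair. Let $z(\cdot)$ solve $\dot z=f(z,u)$, $z(0)=z_0$, for a measurable control $u$ with values in a compact set $U$. We assume:
\begin{itemize}
\item[(H1)] $f$ is continuous, Lipschitz in $z$ uniformly in $u$, and $f(z,U)$ is convex for all $z$.
\item[(H2)] The level set functions $\varphi$ of the target and $g_r$ of the road are continuous.
\item[(H3)] The obstacle $\mathcal O(\sigma)$ at time $\sigma$ and the vehicle $\mathcal V(z)$ are images of $P$ and $Q$ under isometries depending continuously on $\sigma$ and $z$.
\end{itemize}
As in \cite{BFZ,XBBG}, define
$$
\vv(z_0,T):=\min_{u}\ \max\Big(\varphi(z(T)),\ \max_{\sigma\in[0,T]}g_r(z(\sigma)),\ \max_{\sigma\in[0,T]}g\big(\mathcal O(\sigma),\mathcal V(z(\sigma))\big)\Big).
$$
Let $\vv^*$ be defined in the same way with $\pen$ in place of $g$. Both minima are attained, since the set of trajectories is compact under (H1). The true avoidance region, with touching allowed, is $\{\vv^*\le0\}$. By \eqref{eq:easy}, $\vv^*\le0$ implies $\vv\le0$, and $\vv^*<0$ implies $\vv<0$.

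We call $z_0$ \emph{free} if $\pen(\mathcal O(0),\mathcal V(z_0))\le0$.

\begin{prop}\label{prop:transfer}
Assume (H1)--(H3). Let $\max(\eta,0)\le\delta_0<\delta_1$, and suppose that $G>\eta$ on $(\delta_0,\delta_1)$. If $z_0$ is free and $\vv(z_0,T)\le\eta$, then $\pen\le\delta_0$ along every trajectory which is optimal for $\vv$. In particular $\vv^*(z_0,T)\le\delta_0$.
\end{prop}

\begin{proof}
Along such a trajectory $g\le\eta$, so $\pen$ takes no value in $(\delta_0,\delta_1)$. It is continuous and initially nonpositive, and hence stays at most $\delta_0$. The other two terms of the cost are at most $\eta\le\delta_0$.
\end{proof}

\section{Penetration bounds for different obstacle geometries}

\subsection{Rectangular obstacles}
Let $P$ have sides $a\le A$ and let $Q$ have sides $b\le B$. Put
$$
w:=\min(a,b),\qquad L:=\min(A,B),\qquad \gamma:=\min_{s\in\{a,A\},\ t\in\{b,B\}}|s-t|.
$$
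For $0<\eta<\delta$ consider the equation
\begin{equation}\label{eq:cubic}
(\delta-\eta)(\delta^2+\eta^2)=2L\delta\eta.
\end{equation}
With $\tau=\eta/\delta$, it is equivalent to each of
\begin{equation}\label{eq:tau}
\frac{\delta}{L}=\frac{2\tau}{(1-\tau)(1+\tau^2)},\qquad\quad \delta-L\,\frac{2\tau}{1+\tau^2}=\eta.
\end{equation}
The right-hand side of the first equation increases from $0$ to $\infty$ on $(0,1)$. Thus \eqref{eq:cubic} defines an increasing bijection $\eta=\Phi(\delta)$ of $(0,\infty)$, and evaluation at $\tau=3/8$ shows that $\Phi(\delta)<\frac38\delta$ for $\delta\le L$. Let $D:=\Phi^{-1}$ and $D(0):=0$. The left-hand side of \eqref{eq:cubic} lies between $(\delta-\eta)^2\delta$ and $\delta^3$, so that
\begin{equation}\label{eq:D}
\sqrt{2L\eta}\ \le\ D(\eta)\ \le\ \sqrt{2L\eta}+\eta.
\end{equation}

\begin{theorem}\label{th:rect}
For any two rectangles and $0<\delta\le w$,
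\begin{equation}\label{eq:rect}
G(\delta)\ \ge\ \min\Big(\Phi(\delta),\ \frac\gamma2,\ w-\delta\Big).
\end{equation}
Equality holds whenever $\delta+\Phi(\delta)\le w$, in particular for $\delta\le\frac8{11}w$. If $\max(a,b)\le L$, equality holds on all of $(0,w]$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that $\pen=\delta$ and that $\eta:=g$ is smaller than the right-hand side of \eqref{eq:rect}. By Lemma~\ref{lem:normal} we may write $P=[0,s]\times[-s',0]$. Then
$$
d_P(q)=\min(\xi,\ s-\xi,\ \delta,\ s'-\delta)\le\eta,
$$
and the last two entries exceed $\eta$. After a reflection, $0\le\xi\le\eta$. In particular $\gamma>2\eta\ge0$. For some $\theta\in[0,\pi/2]$ we have
\begin{equation}\label{eq:Q}
Q=q+[0,t]\,e+[0,t']\,e^\perp,\qquad e=(\cos\theta,\sin\theta),\quad e^\perp=(-\sin\theta,\cos\theta).
\end{equation}

We first show that the tilt $\theta$ is small. The inequality
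\begin{equation}\label{eq:min}
\delta\le\omega(e^\perp)=\delta\cos\theta+\xi\sin\theta
\end{equation}
gives $\delta\tan(\theta/2)\le\xi\le\eta$. Hence $\tan(\theta/2)<\Phi(\delta)/\delta<\frac38$, and by \eqref{eq:tau}
\begin{equation}\label{eq:tilt}
\cos\theta>\tfrac34,\qquad \delta-L\sin\theta>\Phi(\delta)>\eta.
\end{equation}

Next, $|s-t|\ge\gamma>0$. We show that the far corner of the shorter of these two edges has depth greater than $\eta$, which is a contradiction.

If $t<s$, then $t\le L$. The signed distances of $q+te$ to the four sides of $P$ are
\begin{align*}
\delta-t\sin\theta&>\eta, & s'-\delta+t\sin\theta&\ge w-\delta>\eta,\\
\xi+t\cos\theta&>\tfrac34\delta>\eta, & s-\xi-t\cos\theta&\ge\gamma-\eta>\eta.
\end{align*}

If $s<t$, then $s\le L$. Write $p'=q+c_1e+c_2e^\perp$, so that
$$
c_1=(s-\xi)\cos\theta+\delta\sin\theta,\qquad c_2=\delta\cos\theta-(s-\xi)\sin\theta.
$$
By \eqref{eq:min} and \eqref{eq:tilt}, $c_2\ge\delta-L\sin\theta>\eta$. Also $t'-c_2\ge w-\delta>\eta$ and $c_1\ge\frac58\cdot\frac34\,\delta>\eta$. Finally,
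$$
\delta\sin\theta-\xi\cos\theta\le\delta\big(\sin\theta-\tan(\theta/2)\cos\theta\big)=\delta\tan(\theta/2)\le\eta,
$$
so $t-c_1\ge t-s-\eta\ge\gamma-\eta>\eta$. This proves \eqref{eq:rect}.

\smallskip
\emph{The bound $G(\delta)\le\Phi(\delta)$.} Let $\eta=\Phi(\delta)$ and $\tau=\eta/\delta$. Take $P=[0,A]\times[-a,0]$ and $Q$ as in \eqref{eq:Q}, with
\begin{equation}\label{eq:extremal}
t=B,\qquad t'=b,\qquad q=(\eta,-\delta),\qquad \tan(\theta/2)=\tau.
\end{equation}
Then $p=q+\eta e+\delta e^\perp$. So in the frame $(q;e,-e^\perp)$ the pair has the same description, with the two rectangles exchanged, and it suffices to check half of the corners and directions.

The corners $q$ and $q+be^\perp$ have abscissa at most $\eta$. The other two corners of $Q$ have ordinate at least $-\delta+L\sin\theta=-\eta$. Thus $g\le\eta$. Since all sides are at least $\delta$, while $\sin\theta\ge\tau$ and $\tau+\cos\theta\ge1$, we have
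\begin{align*}
\omega(0,1)&=\delta, & \omega(0,-1)&=a-\delta+B\sin\theta+b\cos\theta\ge\delta,\\
\omega(-1,0)&=\eta+B\cos\theta\ge\delta, & \omega(1,0)&=A-\eta+b\sin\theta\ge\delta.
\end{align*}
Hence $\pen=\delta$.

\smallskip
\emph{The bound $G(\delta)\le\gamma/2$.} Choose sides with $|s-t|=\gamma$, and take
\begin{equation}\label{eq:aligned}
P=[-\tfrac s2,\tfrac s2]\times[-s',0],\qquad Q=[-\tfrac t2,\tfrac t2]\times[-\delta,t'-\delta].
\end{equation}
Then $\pen=\delta$, and the abscissae of the corners show that $g\le\gamma/2$.

\smallskip
\emph{The bound $G(\delta)\le w-\delta$ if $\max(a,b)\le L$.} We may assume $a\le b\le A$. For $P=[0,A]\times[-a,0]$ and $Q=[0,b]\times[-\delta,B-\delta]$ we have $\pen=\delta$. The lower corners of $Q$ have depth at most $a-\delta$, and all other corners have depth at most $0$.
\end{proof}

\begin{corol}\label{cor:rect}
Let $P$ and $Q$ be rectangles, assume (H1)--(H3), and let $z_0$ be free.
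\begin{itemize}
\item[$(i)$] If $0\le\eta<\gamma/2$ and $\eta+D(\eta)<w$, then
$$
\vv(z_0,T)\le\eta\quad\Longrightarrow\quad\vv^*(z_0,T)\le D(\eta).
$$
For each such $\eta>0$ there are data with $\vv\le\eta$ and $\vv^*=D(\eta)$.
\item[$(ii)$] For every $\gamma\ge0$, we have $\vv(z_0,T)<0$ if and only if $\vv^*(z_0,T)<0$.
\item[$(iii)$] The conditions $\vv\le0$ and $\vv^*\le0$ are equivalent for all data and all free states if and only if $\gamma>0$.
\end{itemize}
\end{corol}

\begin{proof}
$(i)$ By \eqref{eq:rect}, $G>\eta$ on $(D(\eta),w-\eta)$, and Proposition~\ref{prop:transfer} applies. For sharpness take \eqref{eq:extremal} with $\delta=D(\eta)$, and replace $Q$ by $Q+re^\perp$, $r\ge0$. The corners of $Q$ move up and to the left. In the frame of $Q$, the corners of $P$ keep their $e$-coordinate, and their $e^\perp$-coordinate decreases. So all eight bounds giving $g\le\eta$ persist. Let the vehicle move with constant velocity $-e^\perp$ from a large $r$ to $r=0$, and put $\varphi=g_r=-1$.

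$(ii)$ We have $G\ge0$ on $(0,w)$. If $\vv<0$, Proposition~\ref{prop:transfer} with $\delta_0=0$ gives $\pen\le0$ along an optimal trajectory, and Lemma~\ref{lem:normal} excludes $\pen=0$. The converse was noted in Section~3.

$(iii)$ If $\gamma>0$, use $(i)$ with $\eta=0$. If $\gamma=0$, every vertical translate of $Q$ in \eqref{eq:aligned} has $g\le0$, so the vehicle can slide through the obstacle.
\end{proof}

\begin{remark}[Discrete times]
Let $\bar v$ bound the relative velocities of the corners of the vehicle and of the obstacle. Then $\pen$ is $\bar v$-Lipschitz in time, because each $\omega(\nu)$ is. Suppose that the bodies are initially disjoint and that $g\le\eta$ is checked only at steps $\Delta t$, with $\eta$ as in $(i)$. If $\bar v\Delta t<w-\eta-D(\eta)$, then $\pen\le D(\eta)$ at all sampling times. For the strict test $g<0$, the same argument gives disjointness at the sampling times if $\bar v\Delta t\le w$. The condition in \cite{XBBG} is $\bar v\Delta t<w/2$.
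\end{remark}

\subsection{Polygonal obstacles}
Now let $P$ and $Q$ be convex polygons with smallest interior angles $\alpha$ and $\beta$, and put
$$
\kappa=\kappa(\alpha,\beta):=-\frac{\cos\frac{\alpha+\beta}2}{\cos\frac{\alpha-\beta}2}
=\frac{\tan\frac\alpha2\tan\frac\beta2-1}{\tan\frac\alpha2\tan\frac\beta2+1}\ \in(-1,1).
$$
This function is strictly increasing in each angle and has the sign of $\alpha+\beta-\pi$. Let $A$ be the greatest length of an edge of $P$ having an endpoint of angle $\alpha$. Define $B$ likewise for $Q$, and let $L:=\min(A,B)$. We call the pair \emph{matched} if $P$ and $Q$ have edges of equal length, each with right angles at both ends.

\begin{theorem}\label{th:poly}
$(i)$ There is a constant $C=C(P,Q)$ such that, for all sufficiently small $\delta>0$,
$$
\kappa\delta\le G(\delta)\le\kappa\delta+C\delta^2.
$$
$(ii)$ Let $\alpha+\beta=\pi$. If the pair is matched, then $G(\delta)=0$ for all sufficiently small $\delta$. Otherwise
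$$
G(\delta)\sim\frac{\delta^2}{2L\sin\alpha}\qquad(\delta\to0).
$$
\end{theorem}

\begin{proof}
The statement is symmetric in $P$ and $Q$. Let $\rho>0$ be the least distance from a corner of either polygon to the line of an edge of that polygon not containing the corner.

\smallskip
\emph{Lower bound in $(i)$.} Take the position of Lemma~\ref{lem:normal}, with $\delta$ small. We may assume $g<\delta$. The signed distance of $q$ to the line of $[p,p']$ is $\delta$, and to the lines of the edges disjoint from $[p,p']$ it is at least $\rho-\delta\ge\delta$. So it is at most $g$ for one of the two neighboring edges. After a reflection, this is the edge at $p$.

Let $\alpha_p,\beta_q$ be the interior angles at $p,q$, and let $\bar\alpha:=\pi-\alpha_p$, $\bar\beta:=\pi-\beta_q$. Let $[q,q']$ be the edge leaving $q$ counterclockwise. Write
\begin{equation}\label{eq:polar}
q=r(\sin\chi,-\cos\chi),\qquad q'=q+t(\cos\theta,\sin\theta),
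\end{equation}
where $0\le\chi<\pi/2$, $r\cos\chi=\delta$ and $0\le\theta\le\bar\beta$. The second edge at $p$ has inner normal $(\sin\bar\alpha,-\cos\bar\alpha)$, so
\begin{equation}\label{eq:first}
r\cos(\bar\alpha-\chi)\le g.
\end{equation}
As $g<r\cos\chi$, this implies $\bar\alpha>2\chi$. Hence $r=O(\delta)$.

For $0\le\mu\le\min(\bar\alpha,\theta)$, the direction $(-\sin\mu,\cos\mu)$ is maximized on $P$ at $p$ and minimized on $Q$ at $q$. In this direction $\omega=r\cos(\mu-\chi)$, which must be at least $r\cos\chi$. Thus $\min(\bar\alpha,\theta)\le2\chi$, and therefore $\theta\le2\chi$.

Consequently the signed distance of $p$ to the line of $[q,q']$ is $r\cos(\theta-\chi)\ge\delta$. For edges of $Q$ not containing $q$ it is at least $\rho-r\ge\delta$. Only the second edge at $q$ remains, with inner normal $(\sin(\bar\beta-\theta),\cos(\bar\beta-\theta))$. Since $d_Q(p)\le g$, we obtain
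\begin{equation}\label{eq:second}
r\cos(\bar\beta-\theta+\chi)\le g.
\end{equation}

On $(-\pi/2,\pi/2)$, the function $\cos(\bar\alpha-\chi)/\cos\chi$ increases with $\chi$, and $\cos(\bar\beta+\chi)/\cos\chi$ decreases. Both equal $\kappa(\alpha_p,\beta_q)$ at $\chi_0:=(\bar\alpha-\bar\beta)/2$. If $\chi\ge\chi_0$ we use \eqref{eq:first}. If $\chi<\chi_0$ we use \eqref{eq:second} together with $0\le\bar\beta-\theta+\chi\le\bar\beta+\chi<\pi$. In both cases
\begin{equation}\label{eq:kappa}
g\ge\kappa(\alpha_p,\beta_q)\,\delta\ge\kappa\delta.
\end{equation}

\smallskip
\emph{Upper bounds.} Assume $\alpha\le\beta$. Place the polygons as above, with $\alpha_p=\alpha$, $\beta_q=\beta$, $s=A$ and $t=B$. Then $\chi_0\ge0$. For a fixed $M>1/L$, choose $\theta=M\delta$ and $\chi=\chi_0+\theta/2$ in \eqref{eq:polar}.

We claim that $\pen=\delta$ for small $\delta$. At the normals of $[p,p']$ and $[q,q']$, the function $\omega$ equals $\delta$ and $r\cos(\chi_0-\theta/2)\ge\delta$. As $\delta\to0$, the polygon $P-Q$ tends to a polygon having $0$ in the relative interior of its top edge. All other edge normals tend to directions different from $(0,1)$, so there $\omega$ has a positive limit. This proves the claim.

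The depths of $p$ and $q$ are at most the left-hand sides of \eqref{eq:second} and \eqref{eq:first}, which both equal
\begin{equation}\label{eq:common}
\delta\,\frac{\cos\big((\bar\alpha+\bar\beta-\theta)/2\big)}{\cos(\chi_0+\theta/2)}=\kappa\delta+O(\delta^2).
\end{equation}
The depths of $p'$ and $q'$ are at most $(1-ML+o(1))\delta$. All other corners have depth at most $-\rho+O(\delta)$. The choice $M=3/L$ proves the upper bound in $(i)$.

If $\alpha+\beta=\pi$, then $\chi_0=\pi/2-\alpha$, and \eqref{eq:common} is asymptotic to $M\delta^2/(2\sin\alpha)$. Letting $M\downarrow1/L$ gives $\limsup G(\delta)/\delta^2\le1/(2L\sin\alpha)$. For a matched pair, use the two matching edges with $\chi=\theta=0$. Again $\pen=\delta$, and each of $p,p',q,q'$ lies on an edge line of the other polygon. So $g\le0$, and $G(\delta)=0$ by $(i)$.

\smallskip
\emph{Lower bound in $(ii)$.} Let the pair be unmatched, and consider a sequence of placements with $\delta\to0$ and $0\le g=O(\delta^2)$. Passing to a subsequence, the same corners and edges occur in the first part of the proof. By \eqref{eq:kappa}, $\alpha_p=\alpha$ and $\beta_q=\beta$. Hence $\min(s,t)\le L$ and $\chi_0=\pi/2-\alpha$.

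Put $\mu_1:=\chi-\chi_0$ and $\mu_2:=\theta-\mu_1$. Then \eqref{eq:first} and \eqref{eq:second} read $r\sin\mu_i\le g$. Both $\mu_i$ are at most $\pi/2$, because the arguments of the cosines there are nonnegative. So $\mu_i\le\arcsin(g/r)=O(\delta)$. Since $\mu_1+\mu_2=\theta\ge0$, we get $\theta=O(\delta)$ and $\chi\to\chi_0$. In particular $\alpha\le\pi/2\le\beta$, and
$$
g\ge r\sin\frac\theta2=(1+o(1))\frac{\delta\theta}{2\sin\alpha}.
$$

It remains to show that $\theta\min(s,t)\ge(1-o(1))\delta$. Otherwise, along a subsequence, $1-\theta\min(s,t)/\delta\to h>0$. If $t<s$, then $q'$ tends to a relative interior point of $[p,p']$, and $d_P(q')\sim h\delta$. If $s<t$, then similarly $d_Q(p')\sim h\delta$. Both contradict $g=O(\delta^2)$.

If $s=t$, then $(q'-p')/\delta\to(\cot\alpha,-h)$. Let $\alpha'\ge\alpha$ and $\beta'\ge\beta\ge\pi/2$ be the angles at $p'$ and $q'$. We have
$$
d_Q(p')/\delta\to\min\big(h,\ \cot\alpha\sin\beta'-h\cos\beta'\big).
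$$
This limit is positive unless $\alpha=\beta'=\pi/2$. In that case $\beta=\pi/2$ too, and $d_P(q')/\delta\to\min(h,-h\cos\alpha')$, which forces $\alpha'=\pi/2$. The pair is then matched, a contradiction.
\end{proof}

\begin{remark}[More test points do not remove the square root]
Let $\alpha+\beta=\pi$, and add to the corners in \eqref{eq:g} any finite set of points fixed in $P$ and $Q$. In the above construction, take $1/M$ smaller than the distance from $p$ to every other test point on $[p,p']$, and likewise for $q$. For small $\delta$, all test points other than $p$ and $q$ then have negative depth. So the enlarged function is still $O(\delta^2)$ at penetration $\delta$.
\end{remark}

\subsection{Box-shaped obstacles}
Let $P$ and $Q$ be rectangular boxes in $\R^n$, $n\ge3$. If they intersect, a vertex of $P\cap Q$ lies on at least three facets, and hence on a ridge of one of the boxes. So $g\ge0$, and the strict test $g<0$ never misses a collision. The sensitivity to tolerances nevertheless remains. Define
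\begin{equation}\label{eq:L}
L:=\max\ \min\big\{\min(s_j,t_j)\ \big|\ 1\le j\le n-1,\ s_j\ne t_j\big\},
\end{equation}
where the maximum is over all orderings $s_1,\dots,s_n$ and $t_1,\dots,t_n$ of the side lengths of $P$ and $Q$, and $\min\emptyset=\infty$. Thus $L=\infty$ exactly when the boxes have congruent facets. If they have no common side length, $L$ is the smaller of their second shortest sides.

\begin{theorem}\label{th:box}
If $L<\infty$, then $G(\delta)\sim\delta^2/(2L)$ as $\delta\to0$. If $L=\infty$, then $G(\delta)=0$ for all sufficiently small $\delta$.
\end{theorem}

We need a rigidity property. An \emph{orthogonal cone} is an intersection of at most $n$ closed half-spaces with mutually orthogonal normals; its apex need not be the origin.

\begin{lemma}\label{lem:rigid}
Let $C,C'$ be orthogonal cones with $\inter C\cap\inter C'\ne\emptyset$ and $C-C'\ne\R^n$. Suppose that no ridge of either meets the interior of the other. Then
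$$
C=\{\nu\cdot x\le c\}\cap W,\qquad C'=\{\nu\cdot x\ge c'\}\cap W,
$$
where $|\nu|=1$, $c'<c$, and $W$ is an orthogonal cone (possibly $\R^n$) whose normals are orthogonal to $\nu$.
\end{lemma}

\begin{proof}
The largest ball about $0$ in the polyhedron $C-C'$ has a radius $h\in(0,\infty)$. It touches the boundary at a point $h\nu$ in the relative interior of a facet. This facet is $F-F'$, where $F$ maximizes $\nu$ on $C$ and $F'$ minimizes $\nu$ on $C'$. The relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollary~6.6.2]{Rock}. So $h\nu=p-q$ with $p,q$ in the relative interiors of $F,F'$.

Write $\nu=\sum_j\lambda_jv_j$ with $\lambda_j\ge0$, where the $v_j$ are the inner unit normals of $C'$. The constraints of $C'$ active at $q$ are exactly those with $\lambda_j>0$. Passing from $q$ to $p$ raises the $j$-th constraint by $h\lambda_j$, so $p\in\inter C'$. Hence $F$ lies in no ridge, and is a facet of $C$. In the same way $F'$ is a facet of $C'$.

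This gives the stated form with two cones $W$ and $W'$, whose interiors meet. A point of $\partial W\cap\inter W'$, moved along $\nu$ to the level $c$, would lie on a ridge of $C$ and in $\inter C'$. So there is no such point, and $\inter W'\subset\inter W$ by connectedness. By symmetry $W=W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:box}]
\emph{Upper bound.} Take orderings attaining \eqref{eq:L}, and let $P=\prod_i[0,s_i]$. For small $\eps>0$, let $N$ be the unit vector with $N_n>0$ and, for $j<n$, with $N_j=\eps/L$ if $s_j\ne t_j$ and $N_j=0$ otherwise. Consider the reflection
$$
y(x):=x+2(\eps-N\cdot x)N,
$$
and let $Q:=\{x\ |\ 0\le y_j(x)\le t_j\text{ for all }j\}$.

We have $N\cdot x\ge0$ on $P$ and $N\cdot x\le2\eps$ on $Q$, so $\pen\le2\eps$. The point $(\eps,\dots,\eps)$ has depth $\eps+O(\eps^2)$ in both boxes. Thus $\pen\sim2\eps$, and by continuity $\pen$ takes every small positive value.

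Every ridge of $P$ lies in a facet $x_j=0$ or $x_j=s_j$ with $j<n$. If $s_j=t_j$, then $y_j=x_j$, and $d_Q\le0$ on both facets. Otherwise $y_j\le2\eps^2/L$ on the first facet. On the second, $s_j\ge L$ gives $N\cdot x\ge\eps+N_nx_n$, so $y_n\le(1-2N_n^2)x_n\le0$. As $y$ is an involution, the same bounds hold for the ridges of $Q$. Hence $g\le2\eps^2/L$. This proves the upper bound and the case $L=\infty$.

\smallskip
\emph{Lower bound.} Let $L<\infty$. Consider a sequence of placements with $\delta=\pen\to0$ and $0\le\eta:=g=O(\delta^2)$. It suffices to prove $\eta\ge(1-o(1))\delta^2/(2L)$ along a subsequence, and we extract subsequences freely.

Given points $X_0\in P\cap Q$, we \emph{rescale at $X_0$} by $x\mapsto(x-X_0)/\delta$. The signed distance to each rescaled facet tends to an affine function or to $+\infty$, and of two opposite facets at most one survives. So the boxes tend to orthogonal cones $C$ and $C'$. Every point of a ridge of $C$ is a limit of points on ridges of the rescaled $P$, and likewise for $C'$. Since $\eta/\delta\to0$, no ridge of either cone meets the interior of the other.

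\smallskip
\emph{Step 1: two facets are almost parallel.} Let $X_0$ be the center and $r$ the radius of a largest ball in $P\cap Q$. Then $r\le\delta/2$. The boxes $\{d_P\ge r\}$ and $\{d_Q\ge r\}$ have disjoint interiors, and $P$ and $Q$ lie within distance $\sqrt n\,r$ of them. A separating direction gives $\delta\le2\sqrt n\,r$. After rescaling at $X_0$, the interiors of $C$ and $C'$ therefore meet.

Let $\nu_*$ minimize $\omega$. The set $P\cap Q$ lies in a slab of width $\delta$ orthogonal to $\nu_*$, so $C\cap C'$ lies in a slab orthogonal to $\lim\nu_*$. The recession cones of $C$ and $C'$ thus have disjoint interiors and can be separated. It follows that $C-C'\ne\R^n$, and Lemma~\ref{lem:rigid} provides a vector $\nu$. The recession cone of $C\cap C'$ spans $\nu^\perp$, so $\nu_*\to\pm\nu$.

Write $P=\{0\le x_i\le s_i\}$ and $Q=\{0\le y_j\le t_j\}$, where the affine functions $x_i$ and $y_j$ have orthonormal gradients $(e_i)$ and $(e_j')$. We number them so that the facets $x_n=0$ and $y_n=0$ tend to the facets of $C$ and $C'$ orthogonal to $\nu$. Then $e_n\to-\nu$ and $e_n'\to\nu$.

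For $X\in P\cap Q$, the points $X-y_n(X)e_n'$ and $X+(t_n-y_n(X))e_n'$ belong to $Q$. Hence
$$
\delta\ge y_n(X)\,\nu_*\cdot e_n',\qquad \delta\ge-(t_n-y_n(X))\,\nu_*\cdot e_n'.
$$
The second inequality at $X_0$ excludes $\nu_*\to-\nu$. The first then gives
\begin{equation}\label{eq:thin}
y_n\le(1+o(1))\delta\quad\text{on }P\cap Q.
\end{equation}

\smallskip
\emph{Step 2: the thickest part of the overlap.} The convex set
$$
\Sigma:=\{x_n=0\}\cap\{d_Q>\eta\}
$$
meets the facet $P\cap\{x_n=0\}$, by Step~1. It avoids the relative boundary of this facet, which consists of ridges. Therefore $\Sigma\subset P$. In the same way $\Sigma':=\{y_n=0\}\cap\{d_P>\eta\}\subset Q$.

On the hyperplane $x_n=0$ we have, for some constant $h$,
$$
y_n=h-\sum_{j<n}\theta_jy_j,\qquad \theta_j:=\frac{e_n\cdot e_j'}{e_n\cdot e_n'}\to0.
$$
Replacing $y_j$ by $t_j-y_j$ where necessary, we assume $\theta_j\ge0$. Put $\theta:=\max_{j<n}\theta_j$.

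Let $X$ be the point with $x_n=0$ and $y_j=\eta$ for all $j<n$. Along a segment from a point of $\Sigma$ to $X$, the function $y_n$ is nondecreasing. The segment could leave $\Sigma$ before reaching $X$ only through $y_n=t_n-\eta$, which \eqref{eq:thin} forbids. So $X\in\overline\Sigma\subset P\cap Q$. Moreover,
$$
\delta\le\omega(-e_n)=\max_Qx_n=|e_n\cdot e_n'|\,h\le h,\qquad y_n(X)=h-\eta\sum_{j<n}\theta_j.
$$
Together with \eqref{eq:thin}, this gives $y_n(X)\sim\delta$.

\smallskip
\emph{Step 3: the two frames align.} Now rescale at $X$. All $n$ facets $y_j=0$ survive, so the new cone $C'$ is an orthant. The limit of $\Sigma$ is its section at height $1$, and lies in the new cone $C$. Hence the interiors meet. Also $C-C'$ is bounded above in the direction $\nu$, so Lemma~\ref{lem:rigid} applies again.

Since $-\nu$ and $\nu$ are inner normals of $C$ and $C'$, they are the two opposite normals of the lemma, and the other $n-1$ facet hyperplanes are common. We can therefore number and orient $x_1,\dots,x_{n-1}$ so that
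$$
e_j-e_j'\to0,\qquad x_j(X)=o(\delta)\qquad(j<n).
$$
Expanding $e_j\cdot e_n=0$ in the basis $(e_k')$ gives
\begin{equation}\label{eq:tiltn}
e_j\cdot e_n'=-\sum_{k<n}(e_j\cdot e_k')\,\theta_k=-\theta_j+o(\theta)\qquad(j<n).
\end{equation}
Let $Y$ be the point with $y_n=0$ and $x_j=\eta$ for all $j<n$. After rescaling it tends to the apex of $C'$. Thus $x_n(Y)\sim\delta$, and $Y\in\overline{\Sigma'}\subset Q$.

\smallskip
\emph{Step 4: the tilt is at most about $2\eta/\delta$.} Let $Z:=X-Y$. Since $X\in P$ and $Y\in Q$,
$$
e_j\cdot Z\ge-\eta,\qquad e_j'\cdot Z\le\eta\qquad(j<n),\qquad e_n'\cdot Z\sim\delta.
$$
Put $\zeta:=\max_{j<n}|e_j'\cdot Z|$. By \eqref{eq:tiltn}, $e_j\cdot Z=e_j'\cdot Z-\theta_j\delta+o(\zeta+\theta\delta)$, and so
$$
\theta_j\delta-\eta-o(\zeta+\theta\delta)\ \le\ e_j'\cdot Z\ \le\ \eta\qquad(j<n).
$$
This first yields $\zeta=O(\eta+\theta\delta)$. For an index with $\theta_j=\theta$ it then yields
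\begin{equation}\label{eq:cost}
2\eta\ge(1-o(1))\,\theta\delta.
\end{equation}

\smallskip
\emph{Step 5: the tilt is at least about $\delta/L$.} By \eqref{eq:L} there is $j<n$ with $s_j\ne t_j$ and $\min(s_j,t_j)\le L$. Fix $\mu$ strictly between $s_j$ and $t_j$.

Suppose $s_j<t_j$. Let $X'$ be the point with $x_n=0$, $y_j=\mu$, and $y_k=\eta$ for the other $k<n$. Then $x_j(X')\to\mu>s_j$, so $X'\notin P$ and $X'\notin\overline\Sigma$. Since $y_n(X')\to0$, this forces $y_n(X')\le\eta$. Hence $\theta_j(\mu-\eta)\ge y_n(X)-\eta\sim\delta$.

If $t_j<s_j$, argue in the same way from $Y$ in the hyperplane $y_n=0$. The slope which replaces $\theta_j$ is $(e_n'\cdot e_j)/(e_n'\cdot e_n)=\theta_j+o(\theta)$, by \eqref{eq:tiltn}.

In both cases $\theta\ge(1-o(1))\delta/\mu$. Insert this in \eqref{eq:cost} and let $\mu\downarrow\min(s_j,t_j)$.
\end{proof}

\begin{corol}\label{cor:all}
Assume (H1)--(H3), let $z_0$ be free, and let $\vv(z_0,T)\le\eta$ with $\eta\ge0$ sufficiently small. Then $\vv^*(z_0,T)$ is at most
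\begin{itemize}
\item $\eta/\kappa$, for convex polygons with $\alpha+\beta>\pi$;
\item $(1+o(1))\sqrt{2L\eta\sin\alpha}$, for unmatched convex polygons with $\alpha+\beta=\pi$;
\item $(1+o(1))\sqrt{2L\eta}$, for boxes without congruent facets.
\end{itemize}
The threshold for $\eta$ and the terms $o(1)$, as $\eta\to0$, depend only on $P$ and $Q$.
\end{corol}

\begin{proof}
Fix a small $\delta_1>0$, and let $\delta_0$ be the supremum of $\eta$ and of all $\delta\in(0,\delta_1]$ with $G(\delta)\le\eta$. Theorems~\ref{th:poly} and~\ref{th:box} bound $\delta_0$ by the stated quantities. Apply Proposition~\ref{prop:transfer}.
\end{proof}

\section{Examples}

The following scenarios evaluate the formulas above; no simulation is involved.

\subsection{Scenario 1: two equal squares on a straight road}
In the first scenario of \cite{XBBG}, both bodies are squares of side $2$, so $\gamma=0$. The obstacle is centered at $(-10,-1.5)$, and the target is the part $x\ge0$ of the road. Let the vehicle start at $(x_0,-1.5)$, $x_0<-12$, with yaw angle $0$ and speed $35$. With zero controls it drives through the obstacle, and $g\le0$ throughout. Hence $\vv\le0$ whenever $x_0+35T\ge0$.

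If $x_0$ is close to $-12$, the inscribed unit discs overlap shortly after the start for every admissible control, because acceleration and yaw rate are bounded. So $\vv^*>0$. By Corollary~\ref{cor:rect}$(ii)$ these states have $\vv=0$ exactly, and they need not be visible in a grid computation.

\subsection{Scenario 2: a car beside a truck}
Take a vehicle of $4.5\,\mathrm m\times1.8\,\mathrm m$ and an obstacle of $12\,\mathrm m\times2.5\,\mathrm m$. Then $w=1.8$, $L=4.5$ and $\gamma=0.7$. Corollary~\ref{cor:rect}$(i)$ applies to each tolerance below. The last column gives the angle in the worst position \eqref{eq:extremal}.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
tolerance $\eta$ & worst penetration $D(\eta)$ & relative yaw angle $\theta$\\
\hline
$1$ mm & $9.5$ cm & $1.2^\circ$\\
$1$ cm & $30.5$ cm & $3.8^\circ$\\
$10$ cm & $99.5$ cm & $11.5^\circ$\\
\hline
\end{tabular}
\end{center}
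In this position the bodies are side by side, almost parallel, with one end level.

\subsection{Scenario 3: a vehicle with chamfered corners}
Let the obstacle be a rectangle, and model the vehicle by an octagon with all angles equal to $3\pi/4$. Then $\kappa=\sqrt2-1$. By Corollary~\ref{cor:all}, a sufficiently small tolerance $\eta$ hides a penetration of at most $(1+\sqrt2)\eta$, even if some side lengths coincide.

\section{Conclusion}

We have compared the corner level set function with the penetration depth. The comparison is exact for rectangles in an explicit range, and asymptotically sharp for convex polygons and for boxes. Rectangles lie on the critical line $\alpha+\beta=\pi$, where a tolerance $\eta$ can hide a penetration of order $\sqrt\eta$, and where a common side length destroys the bound altogether.

For rectangles the loss can be avoided in two ways. One can accept a free state only when the computed value is below minus the solver error, so that Corollary~\ref{cor:rect}$(ii)$ applies. For small tolerances, one can also chamfer the vehicle. A non-asymptotic formula for boxes, and the classification of general convex polyhedra in $\R^3$, are not obtained here.

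\begin{thebibliography}{99}

\bibitem{BGPM} O.~Beker, A.~R.~Geist, A.~Paulus and G.~Martius. Novel algorithms for smoothly differentiable and efficiently vectorizable contact manifold construction. arXiv:2604.17538, 2026.

\bibitem{BFZ} O.~Bokanowski, N.~Forcadel and H.~Zidani. Reachability and minimal times for state constrained nonlinear problems without any controllability assumption. \emph{SIAM J. Control Optim.}, 48:4292--4316, 2010.

\bibitem{CC} S.~A.~Cameron and R.~K.~Culley. Determining the minimum translational distance between two convex polyhedra. In \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 1986.

\bibitem{CLXBO} Y.-H.~Chen, S.~Liu, W.~Xiao, C.~Belta and M.~Otte. Exact signed-distance control barrier functions via Minkowski operations for safe navigation among polytopes. arXiv:2608.02886, 2026.

\bibitem{DHKS} D.~Dobkin, J.~Hershberger, D.~Kirkpatrick and S.~Suri. Computing the intersection-depth of polyhedra. \emph{Algorithmica}, 9:518--533, 1993.

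\bibitem{GC} T.~Ga and J.~Choi. GPU-accelerated polygonal signed distance functions for real-time collision avoidance. arXiv:2607.04310, 2026.

\bibitem{HMFTH} D.~Hirsch, W.~McEneaney, J.~Fisac, C.~Tomlin and S.~Herbert. An update to the level set theorems in Hamilton-Jacobi reachability analysis. arXiv:2607.17435, 2026.

\bibitem{Jiang} Y.~Jiang et al. Hamilton-Jacobi reachability-based safe reinforcement learning for emergency collision avoidance. arXiv:2606.15311, 2026.

\bibitem{KHOS} H.~Kojima, K.~Honda, H.~Okuda and T.~Suzuki. Real-time model predictive control of vehicles with convex-polygon-aware collision avoidance in tight spaces. arXiv:2505.04935, 2025.

\bibitem{LS} B.~Li and Z.~Shao. A unified motion planning method for parking an autonomous vehicle in the presence of irregularly placed obstacles. \emph{Knowledge-Based Systems}, 86:11--20, 2015.

\bibitem{MBT} I.~M.~Mitchell, A.~M.~Bayen and C.~J.~Tomlin. A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games. \emph{IEEE Trans. Automat. Control}, 50:947--957, 2005.

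\bibitem{Pang} J.-S.~Pang. Error bounds in mathematical programming. \emph{Math. Programming}, 79:299--332, 1997.

\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{XBBG} I.~Xausa, R.~Baier, O.~Bokanowski and M.~Gerdts. Computation of avoidance regions for driver assistance systems by using a Hamilton-Jacobi approach. arXiv:1911.12222, 2019.

\end{thebibliography}

\end{document}
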